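\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ave}{ave}
\newcommand{\E}{\mathrm{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Testing bandedness of high-dimensional covariance matrices at all bandwidths: the exact range of normality and a joint approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
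Qiu and Chen proved that their statistic for testing whether a $p\times p$ covariance matrix $\Sigma$ is $k$-banded is asymptotically normal when $k=o(p^{1/4})$. We show that, under their assumptions, this conclusion holds if and only if $k=o(p)$. Under the null hypothesis we drop their conditions on the spectrum and the dimension, and prove that it holds if and only if every $k+1$ consecutive rows carry a uniformly vanishing share of $\tr(\Sigma^2)$. We then couple the statistics at all bandwidths, jointly and for every $\Sigma$, with a quadratic Gaussian process. Slightly more than four moments suffice. The uniform error bound is free of $p$, and the scale-by-scale bound is logarithmic in $p$. As applications we obtain a test that scans over bands with asymptotically exact size, and a bandwidth estimator that needs no upper bound on the true bandwidth.
\end{abstract}

\section{Introduction}\label{sec1}

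When many variables are recorded in a natural order, their covariance matrix $\Sigma$ is often estimated by discarding the sample covariances far from the diagonal [Bickel and Levina (2008)]. One then wants to know from the data whether the discarded entries are zero, and where the cut should be made. The first question concerns one bandwidth. The second involves all bandwidths together.

Qiu and Chen (2012) approached both through an unbiased estimator $W_{nk}$ of the sum of squares of the entries of $\Sigma$ outside the $k$th band. Their main result, Theorem~1 of that paper, is a central limit theorem for $W_{nk}$ at a single bandwidth $k=o(p^{1/4})$. It assumes a factor model with eight moments, a sample size $n=O(p)$, and $\tr(\Sigma^4)/\tr^2(\Sigma^2)=O(p^{-1})$.

Several other tests of bandedness are available. Cai and Jiang (2011) and Xiao and Wu (2011) use the largest standardized entry outside the band, the latter for $k=o(p)$. He and Chen (2016) test individual super-diagonals. Wang, Xu and Zheng (2023) prove joint normality of $U$-statistics of several orders, including $W_{nk}$, at a given bandwidth. They assume eight moments and geometric mixing across the coordinates.

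The work closest to ours concerns non-normal approximations. Han and Wu (2020) obtain central and noncentral limit theorems, and a resampling calibration, for a sum of squares over one prescribed set of entries. They need $4+\delta$ moments and no explicit relation between $n$ and $p$. Huang et al.\ (2023) give a dimension-free approximation of one $U$-statistic of order two by a Gaussian quadratic form, and Chakraborty and Das (2026) treat the norm of one Hilbert-valued $U$-statistic. Approximation and resampling at a single bandwidth are thus known in substance. For maxima of many degenerate $U$-statistics, Cai and Hu (2026) prove a Gaussian chaos approximation assuming moments of all orders. Their Kolmogorov bounds with logarithmic dependence on the number of statistics also need finite rank, regular spectral decay or large effective rank.

This paper makes two main contributions. The first is a necessary and sufficient condition for the limit theorem of Qiu and Chen (Theorem~\ref{th1}). The second is a strong approximation of the entire sequence $(W_{nk})_{0\le k\le p-2}$, under the null hypothesis and under alternatives, together with a bound over all rectangles under the null (Theorem~\ref{th2}). It needs $4+\delta$ moments and no spectral condition, and its error is governed by the number of scales in the sequence rather than by its length. The reason is that the bands are nested. Nesting makes the variances superadditive, and it yields an anti-concentration inequality that is free of the dimension and of the number of bands (Lemma~\ref{lem4}).

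Some of our tools are borrowed. We use Lindeberg replacement for quadratic statistics as in Huang et al.\ (2023), smoothing followed by coupling as in Yurinskii (1977), and the maximal inequality of M\'oricz (1976). Our resampling scheme adapts the weighted bootstrap of Dehling and Mikosch (1994), and its analysis uses the two-copy argument of Hoeffding (1952).

Section~\ref{sec2} sets out the notation and assumptions. Section~\ref{sec3} states the limit theorems and the test, and Section~\ref{sec4} treats bandwidth estimation. The proofs are in the Appendix.

\section{Preliminary}\label{sec2}

Let $X_1,\dots,X_n$, $n\ge4$, be i.i.d.\ in $\mathbb R^p$ with finite fourth moments and covariance $\Sigma=(\sigma_{ab})$, where all $\sigma_{aa}>0$. For $0\le k\le p-2$, the hypothesis of interest is
\[
H_{k,0}:\ \sigma_{ab}=0\quad\text{whenever }|a-b|>k .
\]

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with $\ip AB=\tr(AB)$ and norm $|A|$. We write $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $t=\tr(\Sigma^2)$. A \emph{mask} is the orthogonal projection $P$ on $\mathbb S$ that keeps a symmetric set of entries and sets the others to zero. The mask of $\{|a-b|>k\}$ is $P^{(k)}$.

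Let $\ave$ denote the average over all tuples of distinct observation indices. With $h_{ij}=(X_i-X_j)(X_i-X_j)^T/2$, put
\[
W(P)=\ave\ip{Ph_{ii'}}{h_{jj'}},\qquad \theta(P)=|P\Sigma|^2=\E W(P).
\]
Expanding the product shows that $W_{nk}=W(P^{(k)})$ and $V_{nk}=W(I-P^{(k)})$ are the statistics of Qiu and Chen. Their test refers $T_{nk}=nW_{nk}/V_{nk}$ to $N(0,4)$. Write $\theta_k=\theta(P^{(k)})$. All our statistics depend only on differences of observations, so we take $\E X_1=0$.

Let $Y_i=X_iX_i^T-\Sigma$, and let $\cC$ be the covariance operator of $Y_1$ on $\mathbb S$. Define $\cK A=\Sigma A\Sigma$ and $\cD=\cC+\cK$. Thus
\[
\ip A{\cD A}=\Var(X_1^TAX_1)+\tr(A\Sigma A\Sigma).
\]
Fix $q\in(2,3]$ and $K\ge1$. Unless stated otherwise, $C$ denotes constants depending only on $q$ and $K$.

\begin{Assumption}\label{as1}
$\|\ip A{Y_1}\|_q\le K\ip A{\cD A}^{1/2}$ for all $A\in\mathbb S$.
\end{Assumption}

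\begin{Assumption}\label{as2}
$\cK\le K\cC$.
\end{Assumption}

\begin{Assumption}\label{as3}
$X_1=\Gamma Z$, where $\Gamma$ is a constant matrix and $Z=(z_r)$ has mean zero and identity covariance. Each $\Var(z_r^2)$ is either $0$ or at least $1/K$. Moreover, either (a) the $z_r$ are independent and $\E|z_r|^{2q}\le K$, or (b) $\E z_r^8\le K$ and the mixed moments of total degree at most eight factorize.
\end{Assumption}

Assumption~\ref{as3}(b) contains the model of Qiu and Chen, whose factorization condition we read, as their calculations do, for all degrees up to eight. By Lemma~\ref{lem5}, Assumption~\ref{as3} implies Assumption~\ref{as1}, and it implies Assumption~\ref{as2} if no $\Var(z_r^2)$ vanishes, in both cases with a larger $K$.

Assumptions~\ref{as1} and~\ref{as2} do not restrict $\Sigma$ or $p$, and they do not require a factor model. For example, they hold for $X_1=R\Gamma Z$ with $Z$ standard normal and $R$ an independent scalar with a fixed law, $\E R^2=1$ and $\E|R|^{2q}<\infty$. Indeed, with $B=\Gamma^TA\Gamma$, the variable $\ip A{Y_1}$ is the sum of the uncorrelated terms $R^2(Z^TBZ-\tr B)$ and $(R^2-1)\tr B$, and each has comparable $L^q$ and $L^2$ norms. This covers multivariate $t$ laws with more than four degrees of freedom.

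\section{Main results}\label{sec3}

We begin with the size of the fluctuations. For a mask $P$ let
\[
\tau(P)=\|P\cD P\|_{\HS},\qquad v(P)^2=\frac{\tau(P)^2}{n^2}+\frac{\ip{P\Sigma}{\cD P\Sigma}}n .
\]
A \emph{chain} is a strictly increasing sequence of masks $0=P_0<P_1<\dots<P_m$. The main example is $P^{(p-2)}<\dots<P^{(0)}$. For $l<r$, let $\psi(l,r)$ be the maximum of $\sum_j v(P_{l_j}-P_{l_{j-1}})^2$ over all partitions $l=l_0<\dots<l_J=r$, and set $\psi(l,l)=0$. The \emph{scales} of the chain are $s_l=\psi(0,l)^{1/2}$. They are nondecreasing. Since $\tau^2$ is superadditive over disjoint masks and $\theta$ is additive,
\begin{equation}\label{scale}
v(P_l)^2\le s_l^2\le\frac{\tau(P_l)^2}{n^2}+\frac{\|P_l\cD P_l\|\,\theta(P_l)}n .
\end{equation}
In particular, $s_l=\tau(P_l)/n$ when $P_l\Sigma=0$. A \emph{dyadic interval} is a set $[2^j,2^{j+1})$ with $j\in\mathbb Z$.

\begin{Proposition}\label{pr1}
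Under Assumption~\ref{as1}, every chain satisfies
\[
\Bigl\|\max_{r\le l}|W(P_r)-\theta(P_r)|\Bigr\|_q\le Cs_l ,\qquad 1\le l\le m.
\]
The scales $s_1,\dots,s_m$ are positive and meet at most $C\log(np\chi)$ dyadic intervals, where $\chi=\max_a\sigma_{aa}/\min_a\sigma_{aa}$.
\end{Proposition}

In the present notation, the conclusion of Theorem~1 of Qiu and Chen (2012) is
\begin{equation}\label{clt}
\frac{W_{nk}-\theta_k}{\nu_{nk}}\xrightarrow{D}N(0,1),\qquad
\nu_{nk}^2=\frac{4t^2}{n^2}+\frac4n\Var\{X_1^T(P^{(k)}\Sigma)X_1\}.
\end{equation}
Its validity is governed by the largest share of $\tr(\Sigma^2)$ carried by $k+1$ consecutive rows,
\[
\omega_k=\frac1t\max_{1\le a\le p-k}\sum_{b=a}^{a+k}(\Sigma^2)_{bb}.
\]
Covering $\{1,\dots,p\}$ by such windows, and using the Cauchy--Schwarz inequality, gives
\begin{equation}\label{omega}
\frac{k+1}{2p}\le\omega_k\le\Bigl\{\frac{(k+1)\tr(\Sigma^4)}{t^2}\Bigr\}^{1/2}.
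\end{equation}

\begin{Theorem}\label{th1}
Let Assumption~\ref{as3} hold and $n\to\infty$, with $p$, $k$ and the law of $X_1$ depending on $n$ in any way.
\begin{enumerate}
\item[(i)] If $\tr(\Sigma^4)=o(t^2)$ and $\omega_k\to0$, then \eqref{clt} holds. In particular, $(k+1)\tr(\Sigma^4)=o(t^2)$ suffices.
\item[(ii)] Under $H_{k,0}$, the statements \eqref{clt}, $T_{nk}\xrightarrow{D}N(0,4)$ and $\omega_k\to0$ are equivalent.
\item[(iii)] Suppose $n=O(p)$ and $\tr(\Sigma^4)/t^2=O(p^{-1})$. Then, whether or not $H_{k,0}$ is true, \eqref{clt} holds if and only if $k=o(p)$.
\end{enumerate}
\end{Theorem}

The hypotheses in (iii) are those of Qiu and Chen. So $o(p)$ replaces $o(p^{1/4})$, and no sequence of covariances in their class admits a wider range. Part (ii) has no separate eigenvalue condition, because for a banded matrix $\omega_k\to0$ already supplies it.

Next we consider all bandwidths, including those at which \eqref{clt} fails. Let $g\sim N(0,\cC)$ in $\mathbb S$, and define
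\[
G(P)=\frac2{\sqrt n}\ip{P\Sigma}g+\frac{|Pg|^2-\E|Pg|^2}n,\qquad \gamma=\frac{(q-2)^2}{4q(q-1)} .
\]

\begin{Theorem}\label{th2}
Let Assumption~\ref{as1} hold, and consider any chain. Let $u_1\le\dots\le u_m$ be weights with $u_l\ge s_l$ that meet $L$ dyadic intervals.
\begin{enumerate}
\item[(i)] For each $\eps>0$, the vectors $(W(P_l))_{l\le m}$ and $(G(P_l))_{l\le m}$ can be realized on one probability space so that
\[
\Pr\Bigl\{\max_{l\le m}\frac{|W(P_l)-\theta(P_l)-G(P_l)|}{u_l}>\eps\Bigr\}\le C\Bigl(\frac{L^{1/2}n^{-\gamma}}{\eps}\Bigr)^q .
\]
\item[(ii)] Suppose also that Assumption~\ref{as2} holds and $P_m\Sigma=0$, and take $u_l=s_l$. Then for every product of intervals $B\subset\mathbb R^m$,
\[
\bigl|\Pr\{(W(P_l))_{l\le m}\in B\}-\Pr\{(G(P_l))_{l\le m}\in B\}\bigr|\le CLn^{-\gamma/9}.
\]
\end{enumerate}
\end{Theorem}

With $u_l\equiv s_m$ we have $L=1$, and the bound in (i) involves neither $p$, $m$ nor $\Sigma$. For instance, if $\Gamma=I$ in Assumption~\ref{as3}, the $nG(P^{(k)})/2$ are partial sums of independent centered $\chi^2_1$ variables. By Donsker's theorem, the process $nW_{n,\lfloor xp\rfloor}/(2p)$, $0\le x\le1$, then converges weakly to Brownian motion at time $(1-x)^2$, however $n$ and $p$ diverge.

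With $u_l=s_l$, each bandwidth is approximated on its own scale. By Proposition~\ref{pr1}, $\log(p\chi)$ may then grow as a power of $n$. Under the conditions of (ii), $s_l$ has the order of the standard deviation of $G(P_l)$; under alternatives it can be larger. We do not claim that the exponents of $n$ are sharp.

The joint law allows us to test $H_{k,0}$ without pooling the noise of all sub-diagonals. Butucea and Zgheib (2016) exploit the same benefit when testing $\Sigma=I$. Choose $k<\ell_1<\dots<\ell_m\le p-1$, and let $P_l$ be the mask of $\{k<|a-b|\le\ell_l\}$, so that $W(P_l)=W_{nk}-W_{n\ell_l}$. Let $e_1,\dots,e_n$ be independent uniform signs, independent of the data. Write $\Pr^*$ and $\E^*$ for probability and expectation given the data. Define
\[
W^*(P)=4\ave\, e_ie_j\ip{Ph_{ii'}}{h_{jj'}},\qquad \hat d_l^{\,2}=\E^*W^*(P_l)^2,
\]
\[
T=\max_lW(P_l)/\hat d_l,\qquad T^*=\max_lW^*(P_l)/\hat d_l .
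\]
If $\hat d_l=0$, both numerators vanish and we set $0/0=0$. For $0<\alpha<1$, the test rejects when $T>\hat z_\alpha=\inf\{x:\Pr^*(T^*\le x)\ge1-\alpha\}$.

\begin{Theorem}\label{th3}
Let Assumption~\ref{as1} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as2} and $H_{k,0}$, there is $c>0$ depending only on $q$ such that
\[
|\Pr(T>\hat z_\alpha)-\alpha|\le C\min\{m,\log(np\chi)\}\,n^{-c}.
\]
\item[(ii)] If $\log m=o(n)$ and $\max_l n\theta(P_l)/\{\tau(P_l)\log(2m)\}\to\infty$, then $\Pr(T>\hat z_\alpha)\to1$ for fixed $\alpha$.
\end{enumerate}
\end{Theorem}

To see the gain, let Assumption~\ref{as3} hold with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$. Then $\tau(P_l)^2=O\{p(\ell_l-k)\}$. Suppose $k=o(p)$, $\log p=o(n)$ and the true bandwidth is $k+1$. The scan over all outer bandwidths is consistent once $n\theta_k/(\sqrt p\log p)\to\infty$. By Theorem~\ref{th1}(i), the power of the test based on $T_{nk}$ tends to $\alpha$ as long as $n\theta_k/p\to0$.

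\section{Bandwidth estimation}\label{sec4}

Let $k_0\in\{0,\dots,p-1\}$ be the bandwidth of $\Sigma$. Proposition~\ref{pr1} controls all the $W_{nk}$ at no cost for their number, so a single threshold can be used. For a sequence $b_n\to\infty$, define
\[
\hat k=\min\{k:nW_{nk}\le b_nW(I)\}.
\]
The set is nonempty because $W_{n,p-1}=0\le W(I)$.

\begin{Theorem}\label{th4}
Under Assumption~\ref{as3}, if $k_0=0$ or $n\theta_{k_0-1}/(b_nt)\to\infty$, then $\Pr(\hat k=k_0)\to1$.
\end{Theorem}

Theorem~3 of Qiu and Chen (2012) requires each of the first $k_0$ sub-diagonals to hold a share of $t$ bounded away from zero. Here only the last one matters, its share may be nearly as small as $1/n$, and neither $k_0$ nor $p$ is restricted.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $\beta=1/2-1/q$ and $S_{ij}=(X_iX_j^T+X_jX_i^T)/2$. For $B\subset\mathbb R^N$, let $B^\eps$ be its closed $\eps$-neighborhood in the maximum norm. We use that the Hilbert--Schmidt norm is monotone on nonnegative operators, and the following published results.

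\begin{enumerate}
\item[(F1)] Martingale differences satisfy $\|\sum D_i\|_r^2\le(r-1)\sum\|D_i\|_r^2$ for $r\ge2$ [Rio (2009)]. Call a kernel $\phi$ of $j\le4$ observations \emph{degenerate} if integrating out any one argument gives zero. Symmetrizing and applying the inequality $j$ times gives $\|\ave\phi\|_q\le Cn^{-j/2}\|\phi\|_q$ for such kernels.

\item[(F2)] Let $\psi\ge0$ satisfy $\psi(l,l')+\psi(l',l'')\le\psi(l,l'')$ for $l\le l'\le l''$. If $r>2$ and $\|\xi_{l'}-\xi_l\|_r\le\psi(l,l')^{1/2}$ for all $l\le l'$, then $\|\max_{l\le j\le l'}|\xi_j-\xi_l|\|_r\le C_r\psi(l,l')^{1/2}$ [M\'oricz (1976)].

\item[(F3)] A polynomial $F$ of degree at most two in Gaussian variables, or in independent uniform signs, satisfies $\|F\|_r\le(r-1)\|F\|_2$ for $r\ge2$ [Bonami (1970); Nelson (1973)]. In the Gaussian case, $\Pr(|F|\le x)\le C(x/\|F\|_2)^{1/2}$ [Carbery and Wright (2001)].

\item[(F4)] If random vectors $x,y$ satisfy $\Pr(x\in B)\le\Pr(y\in B^\eps)+\eta$ for all closed $B$, they can be coupled so that $\Pr(\max_l|x_l-y_l|>\eps)\le\eta$ [Strassen (1965)].

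\item[(F5)] Taking the upper triangular part of a square matrix multiplies its Schatten $4$-norm by at most an absolute constant [Macaev's theorem; see Gohberg and Krein (1970), Chapter~III].
\end{enumerate}

Call a centered random element $\xi$ of $\mathbb S$ \emph{dominated} if $\|\ip A\xi\|_q\le C|\cD^{1/2}A|$ for all $A$. Assumption~\ref{as1} says that $Y_1$ is dominated. A centered Gaussian element with the covariance of a dominated element is dominated. By (F1), so is $j^{-1/2}$ times a sum of $j$ independent dominated elements. Assumption~\ref{as1} is in force in Lemmas~\ref{lem1}--\ref{lem3}.

\begin{Lemma}\label{lem1}
If $\xi,\xi'$ are independent and dominated, then $\|\ip{P\xi}{\xi'}\|_q\le C\tau(P)$. Moreover, $\|x^TX_1\|_4\le C|\Sigma^{1/2}x|$ for $x\in\mathbb R^p$, and $S_{12}$ is dominated.
\end{Lemma}

\begin{proof}
Let $(E_r)$ be an orthonormal basis of $\mathbb S$. Conditioning on $\xi$ and using Minkowski's inequality in $L^{q/2}$,
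\[
\|\ip{P\xi}{\xi'}\|_q^2\le C\bigl\||\cD^{1/2}P\xi|\bigr\|_q^2\le C\sum_r\|\ip{P\cD^{1/2}E_r}\xi\|_q^2\le C\|\cD^{1/2}P\cD^{1/2}\|_{\HS}^2=C\tau(P)^2 .
\]

Next let $x^T\Sigma x=1$ and $V=(x^TX_1)^2-1$. Assumption~\ref{as1} gives $\|V\|_q\le K(\|V\|_2+1)$, and $\|V\|_1\le2$. Interpolating $L^2$ between $L^1$ and $L^q$ yields $\|V\|_2\le C$, which is the second claim. Finally, $\ip A{S_{12}}=X_1^TAX_2$. The displayed argument, carried out in $\mathbb R^p$, bounds its $L^q$ norm by $C\ip A{\cK A}^{1/2}$.
\end{proof}

\begin{Lemma}\label{lem2}
Let $A=P\Sigma$ and $U(P)=2\ave\ip A{Y_i}+\ave\ip{PY_i}{Y_j}$. Then $W(P)=\theta(P)+U(P)+R(P)$, where
\[
\|R(P)\|_q\le C\{n^{-3/2}\tau(P)+n^{-1}\ip A{\cK A}^{1/2}\}\le Cn^{-1/2}v(P).
\]
Also $\|U(P)\|_q+\|G(P)\|_q\le Cv(P)$. Each of $W,\theta,U,R,G$ is additive over disjoint masks.
\end{Lemma}

\begin{proof}
Since $h_{ii'}=\Sigma+(Y_i+Y_{i'})/2-S_{ii'}$,
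\[
R(P)=-2\ave\ip A{S_{ii'}}-2\ave\ip{PY_i}{S_{jj'}}+\ave\ip{PS_{ii'}}{S_{jj'}}.
\]
All kernels in $U$ and $R$ are degenerate, so (F1) and Lemma~\ref{lem1} give their bounds. For $G$, use (F3) and
\begin{equation}\label{varG}
\Var G(P)=4n^{-1}\ip A{\cC A}+2n^{-2}\|P\cC P\|_{\HS}^2 .
\end{equation}
Additivity follows from $|Px|^2=\ip{Px}x$.
\end{proof}

\begin{Lemma}\label{lem3}
Let $\xi_i=(\xi_{i1},\dots,\xi_{iN})$, $i\le n$, be i.i.d.\ with dominated components. Let $(g_1,\dots,g_N)$ be centered Gaussian with the covariance of $\xi_1$. For $r\le N$, let $P_r$ be any mask, $A_r\in\mathbb S$ and $u_r>0$, with $n^{-1/2}\|\ip{A_r}{\xi_{1r}}\|_q+n^{-1}\tau(P_r)\le Cu_r$. Define $x,y\in\mathbb R^N$ by
\[
u_rx_r=2\ave\ip{A_r}{\xi_{ir}}+\ave\ip{P_r\xi_{ir}}{\xi_{jr}},\qquad
u_ry_r=\frac{2\ip{A_r}{g_r}}{\sqrt n}+\frac{|P_rg_r|^2-\E|P_rg_r|^2}n .
\]
Then $\Pr(x\in B)\le\Pr(y\in B^\eps)+C(N^{1/2}n^{-\beta}/\eps)^q$ for all closed $B$ and $\eps>0$.
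\end{Lemma}

\begin{proof}
Let $\varphi$ be the product density on $[-\eps,\eps]^N$ with factors $\eps^{-1}\cos^2\{\pi z/(2\eps)\}$. Its coordinate scores are independent and centered, with variance $\pi^2/\eps^2$. Hence $\int|\partial_z\varphi|\le\pi|z|/\eps$ for every direction $z$, where $|z|$ is the Euclidean norm.

Put $f=1_{B^{3\eps}}*\varphi*\varphi*\varphi$, so that $1_B\le f\le1_{B^{6\eps}}$. Placing at most one derivative on each factor $\varphi$ gives $|\partial_z^jf|\le(\pi|z|/\eps)^j$ for $j\le3$. The second-order Taylor remainder of $f$ for an increment $z$ is therefore at most
\[
C\min\{(|z|/\eps)^2,(|z|/\eps)^3\}\le C(|z|/\eps)^q .
\]

Replace $\xi_1,\dots,\xi_n$ one at a time by independent Gaussian vectors $\tilde\xi_1,\dots,\tilde\xi_n$ with the same mean and covariance. At step $i$, the vector $x$ is an affine function of its $i$th argument $z$, with linear part
\[
\Lambda_r(z)=\frac2{nu_r}\Bigl\langle A_r+\frac{P_rH_r}{n-1},z_r\Bigr\rangle .
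\]
Here $H_r$ is the sum of the $r$th components of the other $n-1$ arguments. As $H_r/\sqrt{n-1}$ is dominated, Lemma~\ref{lem1} gives $\|\Lambda_r(z)\|_q\le Cn^{-1/2}$ for $z=\xi_i$ and for $z=\tilde\xi_i$. Hence $\E|\Lambda(z)|^q\le C(N/n)^{q/2}$. Given the other arguments, the first two moments of $\Lambda(\xi_i)$ and $\Lambda(\tilde\xi_i)$ agree. The fully replaced vector $\tilde x$ thus satisfies
\[
|\E f(x)-\E f(\tilde x)|\le Cn(N/n)^{q/2}\eps^{-q}=C(N^{1/2}n^{-\beta}/\eps)^q .
\]

Take $g_r=n^{-1/2}\sum_i\tilde\xi_{ir}$ and $c_r=\E|P_rg_r|^2$. Then
\[
u_r(\tilde x_r-y_r)=\frac{(|P_rg_r|^2-c_r)-\sum_i(|P_r\tilde\xi_{ir}|^2-c_r)}{n(n-1)} .
\]
By (F3), this has $L^q$ norm at most $Cn^{-3/2}\tau(P_r)$. So $\Pr(\max_r|\tilde x_r-y_r|>\eps)\le CNn^{-q/2}\eps^{-q}$. This proves the claim with $B^{7\eps}$, and we rescale $\eps$.
\end{proof}

The next lemma is proved by finding a small dilation of the Gaussian vector that, with high probability, increases all the nested quadratic forms at once.

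\begin{Lemma}\label{lem4}
Let $g\sim N(0,\cV)$ in a Euclidean space, and let $P_1\le\dots\le P_m$ be orthogonal projections. Suppose $\|P_1\cV P_1\|_{\HS}\ge1$ and $\|\cV\|_{\HS}\le\kappa$. For $x_1,\dots,x_m\in[-\infty,\infty]$, let $M(g)$ be either the maximum or the minimum of $|P_lg|^2-x_l$ over $l$. Then $\Pr\{|M(g)|\le\eps\}\le C_\kappa\eps^{1/8}$ for all $\eps>0$.
\end{Lemma}

\begin{proof}
Constants in this proof depend only on $\kappa$, and we may assume $\eps<1$. Put $\lambda=\eps^{5/8}$ and $D=\cV(\cV+\lambda I)^{-1}$. Write $\ip{P_lg}{Dg}=Q_l+F_l$, where
\[
Q_l=|P_lDg|^2+\tr\{P_l\cV D(I-D)\},\qquad F_l=\ip{P_l(I-D)g}{Dg}-\tr\{P_l\cV D(I-D)\}.
\]
The $Q_l$ are nonnegative and nondecreasing in $l$. Their means satisfy
\[
\mu_l:=\E Q_l=\tr(P_l\cV D)\ge\frac{\tr(P_1\cV^2)}{\kappa+1}\ge\frac1{\kappa+1}.
\]
The $F_l$ are centered. Set $P_0=0$ and $F_0=\mu_0=0$. Since $\|\cV^{1/2}(I-D)\|^2\le\lambda$ and $\cV D^2\le\cV D$, for $l\le r$ we have
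\[
\Var(F_r-F_l)\le2\|\cV^{1/2}(I-D)(P_r-P_l)D\cV^{1/2}\|_{\HS}^2\le2\lambda(\mu_r-\mu_l).
\]
By (F3) and (F2), $\E\max_{l\le r}F_l^4\le C\lambda^2\mu_r^2$.

For $j\ge0$, let $I_j=\{l:2^j\le(\kappa+1)\mu_l<2^{j+1}\}$ and $y_j=\lambda^{2/5}2^{3j/4}$. If $I_j$ is nonempty, the small-ball bound in (F3) at its first index and Markov's inequality give
\[
\Pr\Bigl(\min_{l\in I_j}Q_l\le2y_j\Bigr)\le C\lambda^{1/5}2^{-j/8},\qquad
\Pr\Bigl(\max_{l\in I_j}|F_l|>y_j\Bigr)\le C\lambda^{2/5}2^{-j}.
\]
Summing over $j$ shows that $\min_l\ip{P_lg}{Dg}\ge\lambda^{2/5}$ outside an event of probability $C\lambda^{1/5}$.

Let $\eta=2\eps\lambda^{-2/5}$ and $g'=(I+\eta D)g$. Since $|P_lg'|^2\ge|P_lg|^2+2\eta\ip{P_lg}{Dg}$, we have $M(g')\ge M(g)+4\eps$ outside that event. The Kullback--Leibler divergence of the law of $g'$ from that of $g$ is
\[
\tfrac12\sum_z\{(1+z)^2-1-2\log(1+z)\}\le\sum_zz^2\le(\eta\kappa/\lambda)^2,
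\]
where $z$ runs over the eigenvalues of $\eta D$. By Pinsker's inequality,
\[
\Pr\{M(g)\ge-\eps\}\le\Pr\{M(g')>\eps\}+C\lambda^{1/5}\le\Pr\{M(g)>\eps\}+C\eps\lambda^{-7/5}+C\lambda^{1/5}.
\]
Both error terms equal $C\eps^{1/8}$.
\end{proof}

\begin{Lemma}\label{lem5}
Under Assumption~\ref{as3}, $\|\ip A{Y_1}\|_q\le C\|\ip A{Y_1}\|_2$, $\cD\le C\cK$ and $\tau(P)\le Ct$. If no $\Var(z_r^2)$ vanishes, then $\cK\le C\cC$. Moreover, $\cC=2\cK+\cJ$, where $\cJ$ has trace norm at most $Ct$ and $\|\cJ\|_{\HS}^2\le C\tr(\Sigma^4)$.
\end{Lemma}

\begin{proof}
With $B=\Gamma^TA\Gamma$, we have $|B|^2=\ip A{\cK A}$ and
\[
\ip A{Y_1}=\sum_rb_{rr}(z_r^2-1)+\sum_{r\ne s}b_{rs}z_rz_s,\qquad
\ip A{\cC A}=\sum_rb_{rr}^2\Var(z_r^2)+2\sum_{r\ne s}b_{rs}^2 .
\]
This gives the operator inequalities. The bound on $\tau$ follows from $\|\cK\|_{\HS}^2=\{t^2+\tr(\Sigma^4)\}/2$.

In case (a), the moment bound follows by applying (F1) once to the first sum and twice to the second, since $\|z_r^2-1\|_q\le C\|z_r^2-1\|_2$. In case (b), $\E\ip A{Y_1}^4$ is the same as for independent coordinates, and the same argument applies with exponent $4$.

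Finally, $\cJ=\sum_r(\E z_r^4-3)(\Gamma_r\Gamma_r^T)\otimes(\Gamma_r\Gamma_r^T)$, where the $\Gamma_r$ are the columns of $\Gamma$. Let $H=\Gamma^T\Gamma$. The trace norm of $\cJ$ is at most $C\sum_rH_{rr}^2\le Ct$, and
\[
\|\cJ\|_{\HS}^2\le C\sum_{r,s}H_{rs}^4\le C\sum_r\{(H^2)_{rr}\}^2\le C\tr(\Sigma^4).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr1}]
The function $\psi$ is superadditive by construction, and $v(P_r-P_l)^2\le\psi(l,r)$. The first claim follows from Lemma~\ref{lem2} and (F2).

Let $E_{ab}$ be a unit element of $\mathbb S$ supported on the entries $(a,b)$ and $(b,a)$. Then $\ip{E_{ab}}{\cK E_{ab}}\ge\sigma_{aa}\sigma_{bb}$, so $s_1\ge\min_a\sigma_{aa}^2/n$. By Lemma~\ref{lem1}, $\tr\cD$ and $t$ are at most $Cp^2\max_a\sigma_{aa}^2$. By \eqref{scale}, so is $s_m$. Hence $s_m/s_1\le Cnp^2\chi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Rescale so that $t=1$. Write $P=P^{(k)}$, $Q=I-P$, $A=P\Sigma$, $\nu=\nu_{nk}$ and $w_a=(\Sigma^2)_{aa}$.

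\emph{Reduction to $G$.} In each of (i)--(iii), either $A=0$ or $\tr(\Sigma^4)\to0$. Hence $\ip A{\cK A}\le\|\Sigma\|^2|A|^2\to0$, and Lemma~\ref{lem2} gives $R(P)=o_p(\nu)$. By Lemma~\ref{lem5}, Lemma~\ref{lem3} applies with $N=1$ and $u_1=\nu$. With (F4), it follows that \eqref{clt} is equivalent to $G(P)/\nu\xrightarrow{D}N(0,1)$. Since $\Var G(P)\le C\nu^2$, (F3) shows that this convergence entails convergence of all moments.

\emph{The variance.} Splitting $\cK$ into blocks according to $P$ and $Q$ gives
\[
\|Q\cK\|_{\HS}^2\le\|\cK\|_{\HS}^2-\|P\cK P\|_{\HS}^2\le2\|Q\cK\|_{\HS}^2 .
\]
In the basis $(E_{ab})$, we find $2\|Q\cK\|_{\HS}^2=\sum_{|a-b|\le k}[w_aw_b+\{(\Sigma^2)_{ab}\}^2]$. The sum of the products $w_aw_b$ lies between $\omega_k^2$ and $2\omega_k$, and the remaining sum is at most $\tr(\Sigma^4)$.

If $\tr(\Sigma^4)\to0$, then $2\|\cK\|_{\HS}^2\to1$ and, by Lemma~\ref{lem5}, $\|P\cC P\|_{\HS}^2=4\|P\cK P\|_{\HS}^2+o(1)$. In that case \eqref{varG} yields
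\begin{equation}\label{deficit}
\omega_k^2-o(1)\le\frac{n^2}4\{\nu^2-\Var G(P)\}\le4\omega_k+o(1).
\end{equation}

\emph{Part (i).} Diagonalize $G(P)/\nu=\sum_r\{b_r(\zeta_r^2-1)+c_r\zeta_r\}$, with independent standard normal $\zeta_r$. By \eqref{deficit}, $\sum_r(2b_r^2+c_r^2)\to1$. Also $0\le b_r\le\|\cC\|/(n\nu)\le C\|\Sigma\|^2\to0$. For fixed $x$, the logarithm of the moment generating function is therefore
\[
\sum_r\Bigl\{-xb_r-\tfrac12\log(1-2xb_r)+\frac{x^2c_r^2}{2(1-2xb_r)}\Bigr\}\to\frac{x^2}2 .
\]
This proves \eqref{clt}. The last claim of (i) follows from \eqref{omega}.

\emph{Part (ii).} Now $\nu=2/n$. Proposition~\ref{pr1}, \eqref{scale} and Lemma~\ref{lem5} give $\|V_{nk}-1\|_q\le Cn^{-1/2}$, so the first two statements are equivalent. Since $\Sigma^2$ is nonnegative definite and $2k$-banded,
\[
\tr(\Sigma^4)\le\sum_{|a-b|\le2k}w_aw_b\le4\omega_k .
\]
Hence $\omega_k\to0$ implies \eqref{clt} by (i).

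Conversely, assume \eqref{clt} and put $\cC_P=P\cC P$. Convergence of the second and third moments gives $\tr(\cC_P^2)\to2$ and $\tr(\cC_P^3)\to0$. In particular, $\|\cC_P\|\to0$.

Let $\lambda_a$ be the eigenvalues of $\Sigma$; those of $\cK$ are $\lambda_a\lambda_b$, $a\le b$. Fix $\delta\in(0,1)$. Let $\cK_1$ be the spectral part of $\cK$ on which both $\lambda_a$ and $\lambda_b$ exceed $\delta$, and let $t_1=\sum_{\lambda_a>\delta}\lambda_a^2$. Then
\[
\tr\cK_1\le\delta^{-2},\qquad 2\|\cK-\cK_1\|_{\HS}^2=1-t_1^2+\sum_{\lambda_a\le\delta}\lambda_a^4\le1-t_1^2+\delta^2 .
\]
The operator $2\cK_1+\cJ$ has bounded trace norm and $\|\cC_P\|\to0$, so
\[
\|\cC_P\|_{\HS}^2=\tr(\cC_P\cC)=2\tr\{\cC_P(\cK-\cK_1)\}+o(1)\le2\|\cC_P\|_{\HS}\|\cK-\cK_1\|_{\HS}+o(1).
\]
It follows that $1\le1-t_1^2+\delta^2+o(1)$, that is, $\limsup t_1\le\delta$. Now $\tr(\Sigma^4)\le\|\Sigma\|^2\le\max(\delta^2,t_1)$ and $\delta$ is arbitrary, so $\tr(\Sigma^4)\to0$. Thus \eqref{deficit} applies, and $\Var G(P)/\nu^2\to1$ forces $\omega_k\to0$.

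\emph{Part (iii).} Sufficiency follows from (i). For necessity, the entries of $\Sigma$ with $b-a>k$ form the upper triangular part of the submatrix with rows $1,\dots,p-k-1$ and columns $k+2,\dots,p$. By (F5), $\tr(A^4)\le C\tr(\Sigma^4)$. H\"older's inequality for Schatten norms now gives
\[
\ip A{\cC A}\le C\tr(A\Sigma A\Sigma)\le C\tr(\Sigma^4)=O(p^{-1})=O(n^{-1}).
\]
So $n^2\nu^2=O(1)$. If \eqref{clt} holds, the middle term of \eqref{deficit} therefore tends to zero. Hence $\omega_k\to0$, and $k=o(p)$ by \eqref{omega}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) Call $\{l:2^j\le u_l<2^{j+1}\}$ the $j$th \emph{level}, and set $\bar u_l=2^j$ on it. Let $\delta=n^{-(q-2)/(4q-4)}$. Split each level into \emph{blocks} according to the value of $\lfloor s_l^2/(\delta\bar u_l)^2\rfloor$. The blocks are intervals of indices, and their number is $N\le5L\delta^{-2}$. Our choice of $\delta$ gives
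\begin{equation}\label{balance}
N^{1/q}\delta+N^{1/2}n^{-\beta}\le CL^{1/2}n^{-\gamma}.
\end{equation}

Let $l^\circ$ be the first index in the block of $l$. By superadditivity, $\psi(l^\circ,l)\le s_l^2-s_{l^\circ}^2\le(\delta\bar u_l)^2$. Apply (F2) and Lemma~\ref{lem2} on each block, and add the $q$th moments. Since $n^{-1/2}\le\delta$, this gives
\begin{equation}\label{osc}
\Bigl\|\max_l\frac{|W(P_l)-\theta(P_l)-U(P_{l^\circ})|}{\bar u_l}\Bigr\|_q+
\Bigl\|\max_l\frac{|G(P_l)-G(P_{l^\circ})|}{\bar u_l}\Bigr\|_q\le CN^{1/q}\delta .
\end{equation}

The vectors $(U(P_{l^\circ})/\bar u_l)_l$ and $(G(P_{l^\circ})/\bar u_l)_l$ consist of $N$ coordinates, each repeated along its block. Repetition preserves the maximum norm, so Lemma~\ref{lem3} applies to them with $\xi_{ir}=Y_i$. Combining it with \eqref{balance}, \eqref{osc} and Markov's inequality, we get for closed $B\subset\mathbb R^m$
\[
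\Pr\Bigl\{\Bigl(\frac{W(P_l)-\theta(P_l)}{\bar u_l}\Bigr)_l\in B\Bigr\}\le\Pr\Bigl\{\Bigl(\frac{G(P_l)}{\bar u_l}\Bigr)_l\in B^{3\eps}\Bigr\}+C\Bigl(\frac{L^{1/2}n^{-\gamma}}\eps\Bigr)^q .
\]
Now use (F4), replace $\eps$ by $\eps/3$, and note that $\bar u_l\le u_l$.

(ii) Here $ns_l=\tau(P_l)$, and $\tau(P_l)/(1+K)\le\|P_l\cC P_l\|_{\HS}\le\tau(P_l)$. If level $j$ runs from $l'$ to $l''$, apply Lemma~\ref{lem4} to $P_{l''}g/\|P_{l'}\cC P_{l'}\|_{\HS}^{1/2}$ with $\kappa=2(1+K)$. For any thresholds $x_l$, this gives
\begin{equation}\label{anti}
\Pr\Bigl\{\Bigl|\max_{l'\le l\le l''}\{G(P_l)-x_l\}\Bigr|\le2^{j+1}\eps\Bigr\}\le C\eps^{1/8},
\end{equation}
and the same holds for the minimum.

Take the coupling in (i). Suppose that $|W(P_l)-G(P_l)|\le\eps s_l$ for all $l$, and that exactly one of the two vectors lies in $B$. Consider a level containing a coordinate at which the other vector leaves $B$. On that level the event in \eqref{anti} occurs, either for the maximum with the upper endpoints of $B$, or for the minimum with the lower endpoints. The difference of probabilities is therefore at most
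\[
CL\eps^{1/8}+C(L^{1/2}n^{-\gamma}/\eps)^q .
\]
We may assume $Ln^{-\gamma/9}\le1$, and then $\eps=n^{-8\gamma/9}$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
Regard the pairs $(X_i,e_i)$ as the observations. We have
\begin{equation}\label{star}
2e_ih_{ii'}=2e_i\Sigma+e_iY_i+\Xi_{ii'},\qquad \Xi_{ii'}=e_iY_{i'}-2e_iS_{ii'} .
\end{equation}
Both $e_iY_i$ and $\Xi_{ii'}$ are dominated, and $\Xi_{ii'}$ has conditional mean zero given either of its two arguments.

(i) Take $u_l=s_l$, with the levels and blocks of the preceding proof. Let $d_l^2=\Var G(P_l)$, so that $d_l$ and $s_l$ agree up to constant factors. Let $F$ be the distribution function of $M=\max_lG(P_l)/d_l$; it is continuous. We write $\varrho$ for any bound of the form $CL^{a}n^{-c}$, where $a\ge1$ and $c>0$ depend only on $q$. We may assume that $n$ exceeds a constant depending on $q$.

\emph{Step 1: known standard deviations.} Put $U^*(P)=\ave\ip{Pe_iY_i}{e_jY_j}$. For masks $P\le P_m$ we have $P\Sigma=0$. So \eqref{star}, (F1) and Lemma~\ref{lem1} give
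\[
\|U^*(P)\|_q\le Cv(P),\qquad\|W^*(P)-U^*(P)\|_q\le Cn^{-1/2}v(P).
\]
Thus \eqref{osc} holds with $W^*,U^*$ in place of $W,U$.

Let $W^{**}$ be built from a second, independent set of signs $e_i'$. The elements $e_iY_i$ and $e_i'Y_i$ are uncorrelated, and each has covariance $\cC$. The proof of Theorem~\ref{th2} therefore applies to the pair $(W^*,W^{**})$, with $2N$ coordinates in Lemma~\ref{lem3}. The Gaussian counterpart is a pair of independent copies of $G$, and \eqref{anti} is used for each copy.

Let $F^*(x)=\Pr^*\{\max_lW^*(P_l)/d_l\le x\}$ and $b=CLn^{-\gamma/9}$. The resulting bound over rectangles shows that $\E F^*(x)$ and $\E F^*(x)^2$ are within $b$ of $F(x)$ and $F(x)^2$, respectively. Hence $\E\{F^*(x)-F(x)\}^2\le3b$ for every $x$. Using the points where $F$ equals $1/J,\dots,(J-1)/J$, monotonicity gives $\E\sup_x|F^*(x)-F(x)|\le1/J+(3Jb)^{1/2}$. With $J=\lceil b^{-1/3}\rceil$, this is at most $\varrho$.

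\emph{Step 2: estimating the standard deviations.} Write $\|V\|_*=(\E^*V^2)^{1/2}$. By Jensen's inequality, the $L^q$ norm of $\|V\|_*$ is at most $\|V\|_q$. We have
\[
\|U^*(P)\|_*^2=\frac{2\ave\ip{PY_i}{Y_j}^2}{n(n-1)},\qquad\E\ip{PY_1}{Y_2}^2=\|P\cC P\|_{\HS}^2 .
\]
A $U$-statistic of order two is an average of means of $\lfloor n/2\rfloor$ i.i.d.\ terms. Independent centered variables satisfy $\E|\sum V_i|^r\le2\sum\E|V_i|^r$ for $1\le r\le2$ [von Bahr and Esseen (1965)]. With $r=q/2$ and Lemma~\ref{lem1}, it follows that $\|U^*(P_l)\|_*^2/d_l^2-1$ has $L^{q/2}$ norm at most $Cn^{-2\beta}$. Since $|\sqrt x-1|\le|x-1|^{1/2}$, the variable $\|U^*(P_l)\|_*/d_l-1$ has $L^q$ norm at most $Cn^{-\beta}$.

By the triangle inequality,
\[
|\hat d_l-d_l|\le\|W^*(P_l)-U^*(P_{l^\circ})\|_*+\bigl|\|U^*(P_{l^\circ})\|_*-d_{l^\circ}\bigr|+\|G(P_l)-G(P_{l^\circ})\|_2 .
\]
Use \eqref{osc} and its starred version for the outer terms, and the preceding bound at the $N$ indices $l^\circ$ for the middle term. By \eqref{balance},
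\[
\Bigl\|\max_l|\hat d_l/d_l-1|\Bigr\|_q\le CN^{1/q}(\delta+n^{-\beta})\le CL^{1/2}n^{-\gamma}.
\]
Hence $\max_l|\hat d_l/d_l-1|\le\eta:=n^{-\gamma/2}\le1/2$ outside an event of probability $\varrho$ determined by the data.

\emph{Step 3: conclusion.} Outside that event, $x\hat d_l/d_l$ lies in $I_x=[x-\eta|x|,x+\eta|x|]$ for all $x$ and $l$. If $|x|\le\eta^{-1/2}$, then \eqref{anti}, applied on each level, gives $\Pr(M\in I_x)\le CL\eta^{1/16}$. Applying (F2) on each level gives $\E|M|^q\le CL$, so $\Pr(M\in I_x)\le CL\eta^{q/2}$ for larger $|x|$. Together with Theorem~\ref{th2}(ii) and Step~1, this yields
\[
\sup_x|\Pr(T\le x)-F(x)|+\E\sup_x|{\Pr}^*(T^*\le x)-F(x)|\le\varrho .
\]

For this $\varrho$, we have $|F(\hat z_\alpha)-(1-\alpha)|\le\varrho^{1/2}$ with probability at least $1-\varrho^{1/2}$. In that case $\hat z_\alpha$ lies between two nonrandom points at which $F$ equals $1-\alpha\mp2\varrho^{1/2}$, taken to be $\mp\infty$ if these values are outside $(0,1)$. So the size error is at most $CL^an^{-c}$ for some $a\ge1$ and $c>0$. It is also at most one, hence at most its own $a$th root, which is bounded by $CLn^{-c/a}$. Finally, $L\le\min\{m,C\log(np\chi)\}$ by Proposition~\ref{pr1}.

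(ii) Given the data, each $W^*(P_l)/\hat d_l$ is a quadratic polynomial in the signs with second moment at most one. By (F3) with $r=\max\{2,\log(m/\alpha)\}$ and a union bound, $\hat z_\alpha\le C_\alpha\log(2m)$.

Let $l$ attain the maximum in the hypothesis, and write $\theta=\theta(P_l)$ and $\tau=\tau(P_l)$. Then $\ip{P_l\Sigma}{\cD P_l\Sigma}\le\tau\theta$. So $v(P_l)=o(\theta)$, and $W(P_l)/\theta\to1$ in probability. Inserting \eqref{star} into $W^*(P_l)$ produces only degenerate kernels of order at least two. By (F1) and Lemma~\ref{lem1}, $\|\hat d_l\|_2\le C(\theta+\tau)/n$. Therefore $\hat d_l\log(2m)=o_p(\theta)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
Proposition~\ref{pr1}, \eqref{scale} and Lemma~\ref{lem5} give $W(I)/t\to1$ in probability and $nW_{nk_0}/t=O_p(1)$. Hence $\Pr(\hat k\le k_0)\to1$.

Suppose $k_0\ge1$, and put $\theta_*=\theta_{k_0-1}$, which exceeds $t/n$ for large $n$. The sets $I_j=\{k<k_0:2^j\theta_*\le\theta_k<2^{j+1}\theta_*\}$, $j\ge0$, cover all $k<k_0$. The same three results give
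\[
\Bigl\|\max_{k\in I_j}|W_{nk}-\theta_k|\Bigr\|_q\le C(2^jt\theta_*/n)^{1/2}.
\]
Therefore
\[
\Pr(W_{nk}<\theta_k/2\text{ for some }k<k_0)\le C\sum_{j\ge0}\Bigl(\frac{t}{2^jn\theta_*}\Bigr)^{q/2}\to0 .
\]
With probability tending to one, $nW_{nk}\ge n\theta_*/2>b_nW(I)$ for all $k<k_0$.
\end{proof}

\end{document}
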